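# Reactive Fences for Tight Circumnavigation of Arbitrary Objects in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot with a bounded turning radius moves at constant speed among unknown objects in $\mathbb R^n$, $n\ge2$, and should keep a distance $d_0$ from them. The equidistant surface is generally singular and must be replaced by a trackable surface, called a fence. In the plane, a rolling disc draws a fence for piecewise analytic objects and generic parameters. In space, a rolling ball fails already for two points. We prove that, for $R\le d_0/2$, one rule gives every closed set a fence of reach at least $c_nR$. The fence lies between the $d_0$-neighborhood of the set and the region swept by $R$-balls outside this neighborhood. Its part near the robot is determined by one exact line-of-sight scan of range $d_0+3R$, with no map, position, compass, or memory. The constant $c_n>0$ depends only on the dimension, though the proof gives no usable value. We show that necessarily $c_n\le3/\sqrt n$ and that no such rule is continuous. The main tool is a quantitative Sard theorem whose perturbation depends locally on the map and commutes with isometries. It also gives a local form of the Cheeger–Gromov chopping theorem for complete manifolds of bounded sectional curvature.

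## I. Introduction

Following the boundary of an object at a given distance is a basic operation in patrolling, inspection, and obstacle avoidance [1], [2]. Small robots usually perform it reactively: the control is computed from the current sensor reading and perhaps a few inner variables. If the turning radius is limited, the equidistant surface may be impossible to follow, especially near gaps between objects. The robot then needs a smoother substitute.

Reactivity puts a strong demand on this substitute. The robot sees only a bounded part of the scene, and sees it in its own frame. The pieces of the substitute computed from different positions must nevertheless fit into one surface.

Chernov and Matveev [3] treat the planar case by rolling a disc along the outer equidistant curve. They assume that the objects are points or have piecewise analytic boundaries, that one outer perimeter encloses them, and that the parameters avoid finitely many exceptional distances. They call the resulting loop a fence. The construction does not extend to space, where a rolling ball produces singular points on an open set of parameters. This defect is familiar from molecular surfaces [4].

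Other known constructions either restrict the objects or are not local. Double offsets give smooth surfaces if the distance function has no almost critical points in the relevant zone [5]. This cannot be arranged in general: for $n\ge4$, a whole interval of distances may give equidistants that are not manifolds [6].

The closest earlier result is the chopping theorem of Cheeger and Gromov [7]. It encloses any subset of a complete manifold of bounded curvature by a nearby hypersurface of bounded curvature, which can be chosen invariant under the symmetries of the subset. It does not assert that the hypersurface near a point is determined by the scene near that point.

The standard method for such results, also used by Donaldson [8], chooses a net and repairs the surface near the net points, one group at a time. A reactive robot cannot choose a net. For example, all positions along a straight gap look alike to it. A related obstruction persists without symmetry: even with distinct identifiers, a maximal independent set on a long cycle cannot be computed within a bounded radius [9]. We know of no earlier local construction of fences for arbitrary objects when $n\ge3$.

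This paper gives such a construction in every dimension. The new step is a scheduling lemma that removes the need for a net. Nearby points that choose the same repair act together, and a packing argument bounds the number of disagreements. A similar use of packing appears in the distributed algorithm of Schneider and Wattenhofer [10], which relies on distinct identifiers. The use of successively smaller repairs comes from the standard method. Tightness is obtained from Ilmanen's insertion lemma, in the form given by Bernard [11].

Our result concerns what a reactive robot can do in principle. In the planar setting of [3], the rolling disc gives a far better curvature bound.

Section II formulates the problem, and Section III states the results. Sections IV–VI contain the proofs.

We use the following notation:

- $\langle\cdot;\cdot\rangle$ and $\|\cdot\|$ are the inner product and norm;
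- $\operatorname{dist}[x;X]$ is the distance from $x$ to $X$, infinite if $X$ is empty;
- $\mathscr N^\eta(X):=\{x:\operatorname{dist}[x;X]\le\eta\}$;
- $B(x,r)$ is the open ball with center $x$ and radius $r$, also called an $r$-ball;
- $\|g\|_k:=\sup_x\sum_{i\le k}\|\nabla^ig(x)\|$;
- a map $g$ into $\mathbb R^m$ is *$\mu$-regular* at $x$ if
$$\|g(x)\|+\min_{\|\lambda\|=1}\|\nabla\langle\lambda;g\rangle(x)\|\ge\mu .$$

For $m=1$, regularity means $|g(x)|+\|\nabla g(x)\|\ge\mu$. In general, adding a map $h$ changes the left-hand side by at most $\|h\|_1$.

## II. Problem of reactive tight circumnavigation

The robot has position $\boldsymbol r\in\mathbb R^n$ and unit heading $\vec e$. With time normalized so that its speed is one,
$$
\dot{\boldsymbol r}=\vec e,\qquad \dot{\vec e}=u,\qquad \langle u;\vec e\rangle=0,\qquad \|u\|\le 1/R_{\min}. \tag{2.1}
$$
For $n=2$, this is the Dubins car.

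The objects occupy a closed set $D$. Given the preferred distance $d_0>0$ and a radius $R>0$, put
$$
\begin{aligned}
U&:=\{x:\operatorname{dist}[x;D]<d_0\},\\
Q&:=\{x:\operatorname{dist}[x;D]\ge d_0+R\},\\
V&:=\{x:\operatorname{dist}[x;Q]<R\}.
\end{aligned} \tag{2.2}
$$
The robot must stay out of $U$. The set $V$ is the union of all $R$-balls that miss $U$.

In [3], a trajectory is called secure if it is accompanied by such a ball, and the fence marks the limit of secure motion. We ask for a surface that is at least as close to the objects.

**Definition 2.1.** A closed set $E$ is *$\rho$-smooth* if every point of $\partial E$ lies on the boundaries of two $\rho$-balls, one contained in $E$ and the other disjoint from $E$. If also
$$U\subset E,\qquad E\cap V=\varnothing,$$
then $\partial E$ is a *tight $\rho$-fence* of $D$.

We use the following standard properties of $\rho$-smooth sets [12], [13]. The boundary is a $C^{1,1}$ hypersurface of reach at least $\rho$, so its curvature is at most $1/\rho$. The nearest-point projection onto $E$ is unique and continuous at distances less than $\rho$. Let $z$ be the signed distance to $\partial E$, positive outside $E$. Where $|z|<\rho/2$, this function is $C^1$ and its gradient is locally $2/\rho$-Lipschitz.

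A tight fence lies at distances between $d_0$ and $d_0+R$ from $D$. It contains $\overline U\cap\overline V$. Thus it passes through every point of the equidistant surface that a rolling $R$-ball can touch.

The surface $\partial V$ itself need not be a fence. In $\mathbb R^3$, let $D=\{\pm a\vec w\}$, where
$$\|\vec w\|=1,\qquad b:=d_0+R,\qquad \sqrt{b^2-R^2}<a<b .$$
The points at distance $b$ from both objects form a circle $\Gamma\subset Q$ of radius $h=\sqrt{b^2-a^2}<R$. Put $y:=\sqrt{R^2-h^2}\,\vec w$. Since $y$ lies between the objects, there is $\lambda\in(0,1)$ such that, for all $x$,
$$\lambda\|x-a\vec w\|^2+(1-\lambda)\|x+a\vec w\|^2=\|x-y\|^2+\text{const}.$$
On $Q$, the left-hand side is at least $b^2$, with equality on $\Gamma$. Hence $y\notin V$, while $y$ lies on the boundary of every $R$-ball centered on $\Gamma$. So $\partial V$ is singular at $y$.

The next definition expresses reactivity. By a *scene* we mean a complete Riemannian manifold, usually $\mathbb R^n$, together with some subsets or functions on it.

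**Definition 2.2.** Consider a rule that assigns a function to each scene from some class. The rule has *range $L$* if its values at two points coincide whenever their $L$-balls are related by an isometry that matches the centers and the data. The two points may belong to different scenes. A rule that produces a set is treated through the indicator function of this set.

Such a rule commutes with all isometries. When rules are composed, their ranges add.

The objective is *to find a rule of finite range that gives every closed set a tight $\rho$-fence, with $\rho>0$ independent of the set.*

## III. Assumptions and main geometric facts

No assumption is made on the objects beyond closedness. For the parameters, we suppose that
$$0<R\le d_0/2. \tag{3.1}$$
Decreasing $R$ enlarges $V$, so a fence that is tight for one radius is tight for all larger radii.

For $x\notin D$, the *scan* $D_x$ is the closure of the set of points $q\in D\cap B(x,d_0+3R)$ such that the segment $[x,q)$ misses $D$.

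**Theorem 3.1.** *For every $n\ge2$, there is $c_n\in(0,1/2]$ with the following property. Under (3.1), there is a rule $D\mapsto E(D)$ of range $d_0+3R$, defined for all closed $D\subset\mathbb R^n$, such that:*

**(i)** *$E(D)$ is $c_nR$-smooth and bounded by a tight fence of $D$;*

**(ii)** *if $\operatorname{dist}[x;D]\ge d_0$, then $E(D)$ and $E(D_x)$ coincide in $B(x,R/2)$.*

The proof is given in Sec. V.

Put $\rho:=c_nR$. By (ii), a robot outside $E(D)$ can tell from its current scan whether $z<\rho/2$. In that case, it can also find $z$, the normal $\nu:=\nabla z$, and $s:=\langle\nu;\vec e\rangle$ in its own frame. Consider the controller with three successive modes:

- **A.** Move straight until $z=\rho/4$.
- **B.** Make the sharpest turn in any fixed plane until $s=0$.
- **C.** Apply the sliding-mode law
$$u=-\frac{\operatorname{sgn}(s+z/\rho)}{R_{\min}}\cdot\frac{\nu-s\vec e}{\|\nu-s\vec e\|}. \tag{3.2}$$

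The law (3.2) is of the type used in [2]. Its solutions are understood in the sense of Filippov.

**Proposition 3.2.** *Let (3.1) hold, $D\ne\varnothing$, and $R_{\min}\le\rho/20$. Suppose that the robot starts in $Q$ and is headed at a nearest point of $D$. Then:*

**(i)** *the robot never enters $E(D)$ and converges exponentially to one connected component $\Sigma$ of the fence;*

**(ii)** *if $D$ is compact, $U$ is connected, and the start is outside the convex hull of $\mathscr N^{d_0+R}(D)$, then $\Sigma$ encloses all objects. If in addition $n=2$, the robot goes around the Jordan loop $\Sigma$ infinitely many times in a fixed direction.*

Two features of Theorem 3.1 are unavoidable: the dependence on dimension and the lack of continuity.

**Proposition 3.3.** *Let $D\mapsto E(D)$ give a tight $\rho$-fence to every closed $D\subset\mathbb R^n$, for some fixed $\rho>0$.*

**(i)** *If the assignment commutes with translations, then $\rho\le(d_0+R)/\sqrt n$. In particular, $c_n\le3/\sqrt n$.*

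**(ii)** *The assignment is not continuous in the Hausdorff metric, even on two-point sets.*

Both propositions are proved in Sec. VI. Only translations are used in Prop. 3.3(i), so the bound also applies to a robot with a compass. We do not determine the true order of the best constant $c_n$.

Theorem 3.1 follows from a general fact about critical values. We state it for manifolds, since the proof is the same.

**Assumption 3.1.** Constants $A_0,A_1,\dots$ are fixed. The manifold $M$ is complete and $n$-dimensional, its sectional curvatures lie in $[-1/100,1/100]$, and its curvature tensor satisfies $\|\nabla^i\mathrm{Rm}\|\le A_i$ for all $i$.

The number $1/100$ only fixes the scale. No bound on the injectivity radius is imposed.

**Theorem 3.4.** *Fix the dimension and the constants in Asm. 3.1, integers $m\ge1$ and $k\ge n+1$, and numbers $K,\eta>0$. There are $c>0$ and a rule of finite range with the following property. For every $M$ satisfying Asm. 3.1 and every smooth $g:M\to\mathbb R^m$ with $\|g\|_k\le K$, the rule produces a smooth map $g'$ that is $c$-regular everywhere and satisfies $\|g'-g\|_k\le\eta$.*

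The proof is given in Sec. IV. The following local form of the curvature statement in [7] is derived in Sec. V.

**Theorem 3.5.** *For every $n\ge2$, there is $C_n$ such that for each $\varepsilon\in(0,1]$ some rule of range $\varepsilon$ does the following. To any subset $X$ of a complete Riemannian $n$-manifold with sectional curvatures in $[-1,1]$, it assigns a closed set $E$ with*
$$X\subset E\subset\mathscr N^\varepsilon(X).$$
*The boundary of $E$ is a smooth hypersurface whose principal curvatures do not exceed $C_n/\varepsilon$ in absolute value.*

## IV. General metric preliminaries and proof of Theorem 3.4

We begin with an arbitrary metric space $(M,d)$. Suppose that every closed ball of radius $8$ contains at most $N$ points whose pairwise distances exceed $1$. Fix positive integers $q_1,q_2,\dots$.

The following procedure keeps a queue of subsets of $M$. Initially the queue holds only $M$, which forms generation $0$.

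In round $t$, the first set $Y$ is removed from the queue, and a labeling $\ell:M\to\{1,\dots,q_t\}$ is supplied. The labeling may depend in any way on the earlier rounds. The *selected set* of the round is
$$
S_t:=\{y\in Y:\ \ell(y)\le\ell(y')\ \text{ for all }y'\in Y\text{ with }d(y,y')\le7\}. \tag{4.1}
$$
Then $Y$ is partitioned into the sets
$$
Y_i:=\Big\{x\in Y:\ \min_{y\in Y,\ d(x,y)\le1}\ell(y)=i\Big\},\qquad i=1,\dots,q_t. \tag{4.2}
$$
These sets belong to the next generation. They are appended to the queue in the order of $i$, even if they are empty. The procedure stops when all sets of generation $N$ have been processed.

Every generation is finite. Since empty sets are also queued, the total number $T$ of rounds depends only on $N$ and the sequence $(q_t)$.

**Lemma 4.1.** *For any labelings, the following statements hold:*

**i)** *points of $S_t$ with different labels are more than $7$ apart;*

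**ii)** *every point of $M$ is within distance $1$ of a point of $S_1\cup\dots\cup S_T$.*

*Proof.* **i)** If $y,y'\in S_t$ and $d(y,y')\le7$, then (4.1) gives $\ell(y)\le\ell(y')\le\ell(y)$.

**ii)** Suppose that the claim fails at $x$. Let
$$M=Y^0\supset Y^1\supset\dots\supset Y^{N+1}$$
be the sets of successive generations that contain $x$.

Fix $j\le N$, and let $\ell$ be the labeling of the round that processes $Y^j$. Choose $y_j$ with the least label among the points of $Y^j$ within distance $1$ of $x$. Then $Y^{j+1}$ is the set (4.2) with index $\ell(y_j)$.

By assumption, $y_j$ is not selected. So there is $w_j\in Y^j$ with
$$d(w_j,y_j)\le7,\qquad \ell(w_j)<\ell(y_j).$$
Every point of $Y^j$ within distance $1$ of $w_j$ falls into a set (4.2) whose index is at most $\ell(w_j)$. Therefore
$$d(w,w_j)>1\qquad\text{for all }w\in Y^{j+1}.$$

For $i>j$, we have $w_i\in Y^{j+1}$. Thus $w_0,\dots,w_N$ are $N+1$ points whose pairwise distances exceed $1$. All of them are within distance $8$ of $x$, contrary to the choice of $N$. ∎

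For the rest of this section, Asm. 3.1 is adopted. The Bishop–Gromov inequality then provides a number $N$ depending only on $n$. In $\mathbb R^n$, one can take $N=17^n$.

We recall some standard comparison facts. On the $10$-ball of $T_xM$, the map $\exp_x$ is a local diffeomorphism, and its differential and the inverse differential have norms at most $2$. In the pulled-back metric, the injectivity radius at points near the origin exceeds $1$. In orthonormal coordinates on $T_xM$, all derivatives of this metric are bounded in terms of $n$ and $(A_i)$ [14]. For $M=\mathbb R^n$, these facts are trivial.

**Lemma 4.2.** *There is a rule of finite range that assigns to any $S\subset M$ a smooth function $b_S$ such that*
$$b_S=1\ \text{ on }\mathscr N^{3/2}(S),\qquad b_S=0\ \text{ outside }\mathscr N^{3}(S),\qquad \|b_S\|_k\le\beta_k\ \text{ for all }k.$$
*The constants $\beta_k$ do not depend on $M$ or $S$.*

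*Proof.* Let $\zeta:[0,\infty]\to[0,1]$ be continuous, equal to $1$ on $[0,2]$, and equal to $0$ on $[5/2,\infty]$. Let $\kappa$ be a smooth radial probability density supported in the $1/2$-ball of $\mathbb R^n$. Put
$$b_S(x):=\int_{T_xM}\zeta\big(\operatorname{dist}[\exp_xv;S]\big)\,\kappa(v)\,dv .$$
This rule has finite range, and $b_S$ takes the stated values.

To estimate derivatives near $x_0$, lift the integral to $T_{x_0}M$ with the pulled-back metric and take $\exp_xv$ as the integration variable. We obtain the integral of a fixed function with values in $[0,1]$ against a smooth kernel. The support and the derivatives of this kernel are uniformly bounded. Differentiation under the integral completes the proof. ∎

The next lemma is a qualitative form of Yomdin's quantitative Sard theorem [15].

**Lemma 4.3.** *For any $K,a>0$, there are $\mu>0$ and finitely many vectors $\alpha_1,\dots,\alpha_q\in\mathbb R^m$ of norm at most $a$ with the following property. For any $M$, any $x\in M$, and any smooth $g:M\to\mathbb R^m$ with $\|g\|_{n+1}\le K$, some map $g+\alpha_i$ is $\mu$-regular on the closed unit ball centered at $x$.*

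*Proof.* Identify the tangent spaces isometrically with $\mathbb R^n$. On the closed $2$-ball, the maps $g\circ\exp_x$ form a bounded family in $C^{n+1}$. Its closure $\mathscr G$ in $C^n$ is compact.

Let $\varphi\in\mathscr G$. Sard's theorem applies to $C^n$ maps from $\mathbb R^n$ to $\mathbb R^m$. So there is $\alpha$ with $\|\alpha\|\le a$ such that $-\alpha$ is a regular value of $\varphi$ on the open $2$-ball. By compactness, $\varphi+\alpha$ is $4\mu_\varphi$-regular on the closed unit ball for some $\mu_\varphi>0$. Then $\psi+\alpha$ is $2\mu_\varphi$-regular there for all $\psi$ in a neighborhood of $\varphi$.

Finitely many of these neighborhoods cover $\mathscr G$. Take the corresponding vectors $\alpha$ and the least of the numbers $\mu_\varphi$. The claim follows because $\exp_x$ maps the closed unit ball onto the closed unit ball at $x$, with differential of norm at most $2$. ∎

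*Proof of Theorem 3.4.* We may assume that $\eta\le1$.

We first fix the numerical data, independently of $M$ and $g$. For $t=1,2,\dots$, put recursively
$$
a_t:=2^{-t-1}\beta_k^{-1}\min\{\eta,\mu_1,\dots,\mu_{t-1}\}. \tag{4.3}
$$
Here $\mu_t$ and $\alpha_{t,1},\dots,\alpha_{t,q_t}$ are given by Lem. 4.3 for $K+1$ and $a_t$. The sequence $(q_t)$ determines the number $T$ of rounds.

Now run the procedure, starting with $g_0:=g$. In round $t$, let $\ell(x)$ be the least $i$ such that $g_{t-1}+\alpha_{t,i}$ is $\mu_t$-regular on the closed unit ball at $x$. Let $S_{t,i}$ be the set of selected points with label $i$, and put
$$g_t:=g_{t-1}+\sum_{i=1}^{q_t}\alpha_{t,i}\,b_{S_{t,i}} .$$

By Lem. 4.1(i), the summands have disjoint supports. Hence
$$\|g_t-g_{t-1}\|_k\le\beta_ka_t .$$
By (4.3), $\|g_t-g\|_k\le\eta$ for every $t$. In particular, $\|g_t\|_k\le K+1$, so the next labeling is well defined. We set $g':=g_T$.

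Take any $x\in M$. By Lem. 4.1(ii), it is within distance $1$ of a point of some $S_{t,i}$. Near $x$, we have $g_t=g_{t-1}+\alpha_{t,i}$. By the choice of the label, $g_t$ is $\mu_t$-regular at $x$. The later rounds satisfy $\|g_T-g_t\|_1\le\mu_t/2$, by (4.3). Thus $g'$ is $c$-regular everywhere, with
$$c:=\tfrac12\min_{t\le T}\mu_t .$$

Finally, the labeling, the operations (4.1) and (4.2), and the passage from $S$ to $b_S$ are rules of finite range. The map $g'$ results from a fixed finite number of them. So $g\mapsto g'$ has finite range. ∎

## V. Proofs of Theorems 3.1 and 3.5

For a bounded function $w$ on $\mathbb R^n$ and $t>0$, put
$$
T_tw(x):=\inf_y\Big[w(y)+\frac{\|y-x\|^2}{t}\Big],\qquad
\check T_tw(x):=\sup_y\Big[w(y)-\frac{\|y-x\|^2}{t}\Big].
$$
We use the following result of Bernard [11], which builds on the regularization of Lasry and Lions [16]. The function $\check T_1T_2\check T_1w$ has a $2$-Lipschitz gradient. If $\psi\le w\le\varphi$, where $\varphi-\|x\|^2$ is concave and $\psi+\|x\|^2$ is convex, then
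$$\psi\le\check T_1T_2\check T_1w\le\varphi. \tag{5.1}$$

**Lemma 5.1.** *There are $\rho_0>0$ and $L_0\ge1$, depending only on $n$, and a rule of range $L_0$ with the following property. To any closed sets $A,A'\subset\mathbb R^n$ at distance at least $2$, it assigns a $\rho_0$-smooth set $E$. This set contains all unit balls centered in $A$ and misses all unit balls centered in $A'$.*

*Proof.* Write $\delta:=\operatorname{dist}[\cdot;A]$ and $\delta':=\operatorname{dist}[\cdot;A']$.

**1) A function with the required signs.** Put
$$\varphi:=\tfrac12\min\{\delta^2-1,\,1\},\qquad \psi:=\tfrac12\max\{1-\delta'^2,\,-1\}.$$
Since $\delta+\delta'\ge2$, we have $\delta^2+\delta'^2\ge2$, and so $\psi\le\varphi$. The function $\varphi-\|x\|^2/2$ is concave, and $\psi+\|x\|^2/2$ is convex. By (5.1),
$$f_0:=\check T_1T_2\check T_1\varphi\qquad\text{satisfies}\qquad\psi\le f_0\le\varphi .$$
In particular, $f_0<0$ where $\delta<1$, and $f_0>0$ where $\delta'<1$.

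All functions to which $T_t$ or $\check T_t$ is applied take values in $[-1/2,1/2]$. Hence only the points with $\|y-x\|\le\sqrt t$ matter in these operators. Thus $(A,A')\mapsto f_0$ has finite range. The bounds on $f_0$ and on the Lipschitz constant of its gradient also give $\|\nabla f_0\|\le2$.

**2) Regularity near the prescribed balls.** Put $\lambda:=1/20$. We claim that $f_0$ is $\lambda$-regular on
$$W:=\{\min(\delta,\delta')\le1+\lambda\}.$$

Suppose that $\delta(x)\le1+\lambda$ and $|f_0(x)|+\|\nabla f_0(x)\|<\lambda$. Moving from $x$ towards $A$, we find $y$ with $\|y-x\|\le1/2$ and $\delta(y)\le1/2+\lambda$. Taylor's formula gives
$$f_0(y)\ge-\lambda-\tfrac14=-0.3 .$$
On the other hand,
$$f_0(y)\le\varphi(y)\le\tfrac12\big[(\tfrac12+\lambda)^2-1\big]<-0.34 .$$
This is a contradiction. The case $\delta'(x)\le1+\lambda$ is symmetric, with $\psi$ in place of $\varphi$.

**3) Repair away from the balls.** Convolve $f_0$ with a smooth radial probability density supported in the $\tau$-ball, and call the result $g$. Then $\|g-f_0\|_1\le4\tau$, and $\|g\|_{n+1}$ is bounded in terms of $n$ and $\tau$. Theorem 3.4, with $\eta:=\tau$, gives an everywhere $c$-regular function $g'$ with $\|g'-f_0\|_1\le5\tau$.

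Apply Lem. 4.2 to the set $\{\min(\delta,\delta')\le1\}$, with $\lambda/4$ as the unit of length. Let $\chi$ be one minus the resulting function. Then $\chi$ vanishes on this set and equals $1$ near every point outside $W$. Put
$$f:=f_0+\chi\,(g'-f_0).$$

Choose $\tau=\tau(n)$ so small that $\|f-f_0\|_1\le\lambda/2$. Then $f$ is $\lambda/2$-regular on $W$. Outside $W$, it coincides with $g'$. So $f$ is $c'$-regular everywhere, with $c':=\min\{c,\lambda/2\}$. Its gradient is $C$-Lipschitz for some $C=C(n)$. On the prescribed balls, $f=f_0$ has the required signs.

**4) Smoothness.** Let $E:=\{f\le0\}$ and $\rho_0:=c'/C$. If $f(x)=0$, then $\|\nabla f(x)\|\ge c'$ and
$$|f(x+v)-\langle\nabla f(x);v\rangle|\le C\|v\|^2/2 .$$
Hence $f$ is positive on the $\rho_0$-ball centered at $x+\rho_0\nabla f(x)/\|\nabla f(x)\|$, and negative on the opposite ball. Thus $E$ is $\rho_0$-smooth.

Every step of the construction has a range depending only on $n$. ∎

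*Proof of Theorem 3.1.* **(i)** Put $a:=R/(2L_0)$ and
$$A:=\mathscr N^{d_0-a}(D),\qquad A':=\mathscr N^{R-a}(Q).$$
These sets are at least $2a$ apart. The unions of the $a$-balls centered in them are $U$ and $V$, respectively.

Apply Lem. 5.1 with $a$ as the unit of length, and let $E(D)$ be the result. Its boundary is a tight $c_nR$-fence, where
$$c_n:=\min\{\rho_0/(2L_0),\,1/2\}.$$

Whether $y\in E(D)$ depends only on the parts of $A$ and $A'$ in $B(y,R/2)$. These parts are determined by the restriction to $B(y,3R/2)$ of the function
$$\Delta_D:=\min\{\operatorname{dist}[\cdot;D],\ d_0+R\}.$$
This restriction is determined by $D\cap B(y,d_0+5R/2)$. So the rule has the stated range.

**(ii)** By the previous paragraph, it suffices to show that $\Delta_D=\Delta_{D_x}$ on $B(x,2R)$. Let $y$ lie in this ball. If $\operatorname{dist}[y;D]\ge d_0+R$, the equality follows from $D_x\subset D$.

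Otherwise, let $q$ be a nearest point of $D$ to $y$. Then $\|q-x\|<d_0+3R$. We show that $q$ is visible from $x$.

Along the ray from $x$ through $q$, the distance to $y$ strictly increases once the distance from $x$ exceeds $\|y-x\|$. By (3.1), $\|y-x\|<2R\le d_0$, whereas all points of $D$ are at least $d_0$ away from $x$. So any point of $D\cap[x,q)$ would be closer to $y$ than $q$ is. Hence there is no such point, and $q\in D_x$. ∎

*Proof of Theorem 3.5.* We use Abresch's smoothing theorem, as stated in [17, Thm. 1.12]. A complete metric with sectional curvatures in $[-1,1]$ can be replaced by a metric with the following properties:

- the two metrics differ by a factor of at most $2$, and their connections differ by at most $1$;
- the new curvature tensor and each of its covariant derivatives are bounded in terms of $n$ and the order of the derivative;
- the new metric at a point depends only on the old metric in the $1/4$-ball at this point, and the operation respects isometries.

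After rescaling by a factor depending only on $n$, the new metric satisfies Asm. 3.1.

In this metric, apply Theorem 3.4 to $g:=1/2-b_X$, with $\eta:=1/4$. Put $E:=\{g'\le0\}$. Then $E$ contains $X$ and lies in its $3$-neighborhood.

Return to the original metric. The Hessian of $g'$ is bounded above, and its gradient on $\partial E$ is bounded away from zero, in terms of $n$. So there are $L\ge1$ and $C$, depending only on $n$, such that the rule has range $L$, the set $E$ lies in $\mathscr N^L(X)$, and the principal curvatures of $\partial E$ are at most $C$ in absolute value.

For a given $\varepsilon\le1$, first multiply all lengths by $L/\varepsilon$. This preserves the bound on the sectional curvatures. Apply the above rule and scale back. The theorem follows with $C_n:=CL$. ∎

## VI. Proofs of Propositions 3.2 and 3.3

*Proof of Proposition 3.2.* **(i)** Let $x_0$ be the initial position and $q$ the nearest point of $D$ at which the robot is headed. Let $p\in[x_0,q]$ be the point with $\|p-q\|=d_0$.

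The ball $B(x_0,\|x_0-p\|)$ has radius at least $R$ and misses $U$. So it lies in $V$. It touches the ball $B(q,d_0)\subset U$ at $p$. Hence $p$ belongs to the fence and is a nearest fence point throughout mode A. Let $\Sigma$ be the component of the fence that contains $p$.

Mode A ends with $z=\rho/4$ and $s=-1$. The circle followed in mode B stays within $2R_{\min}\le\rho/10$ of its starting point. On this circle, $z$ is a periodic $C^1$ function with derivative $s$. So mode B ends within one turn. At that moment,
$$s=0,\qquad \rho/4-2R_{\min}\le z\le\rho/4 .$$

In mode C, put $\sigma:=s+z/\rho$. Initially $0<\sigma\le1/4$. As long as $|s|<1/2$ and $|z|<\rho/2$, at almost every time with $\sigma\ne0$ we have
$$
\frac{d}{dt}|\sigma|\le\frac2\rho+\frac{|s|}\rho-\frac{\sqrt{1-s^2}}{R_{\min}}\le-\frac1{2R_{\min}} .
$$
Therefore $\sigma$ reaches zero within time $R_{\min}/2$ and then stays zero. Until that moment, $z\in[0.1\rho,0.3\rho]$ and $|s|=|\sigma-z/\rho|\le0.3$. Afterwards,
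$$\dot z=s=-z/\rho .$$
So the assumed bounds persist, and $z$ stays positive and decays exponentially.

The nearest fence point depends continuously on time. Hence it stays on $\Sigma$.

**(ii)** The hypersurface $\Sigma$ is compact and connected. By the Jordan–Brouwer theorem, it splits $\mathbb R^n$ into a bounded and an unbounded part. The two balls that touch at $p$ lie in different parts.

The point $x_0$ is joined to infinity within $Q$, so it lies in the unbounded part. Thus $B(q,d_0)$ lies in the bounded part. So does the whole of $U$, since $U$ is connected and misses the fence.

Now let $n=2$. In mode C, we have $|s|\le0.3$. So the tangential component of $\vec e$ stays away from zero and keeps its sign. The projection of the robot then runs along $\Sigma$ in one direction, with speed bounded away from zero. ∎

*Proof of Proposition 3.3.* **(i)** Take
$$D:=h\mathbb Z^n,\qquad h:=2(d_0+R)/\sqrt n .$$
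The set $E:=E(D)$ contains $0$ and is invariant under $h\mathbb Z^n$. It is not the whole space, since the centers of the lattice cubes belong to $Q$.

Suppose that $\rho>h/2$. Let $\Pi$ be the projection onto $E$, and let $\vec e_1,\dots,\vec e_n$ be the coordinate vectors. For $x\in E$ and any real $\tau$, periodicity gives
$$\operatorname{dist}[x+\tau\vec e_i;E]\le h/2<\rho .$$
So we can define continuous maps $F_i:\mathbb R^n\to E$ by
$$F_0(t):=0,\qquad F_i(t):=\Pi\big(F_{i-1}(t)+t_i\vec e_i\big).$$

The projection commutes with lattice translations. Hence $F_n(t+v)=F_n(t)+v$ for all $v\in h\mathbb Z^n$, and $F_n(t)-t$ is bounded.

For any $y\in\mathbb R^n$, the continuous map $t\mapsto y+t-F_n(t)$ has bounded image. By Brouwer's theorem, it has a fixed point, at which $F_n(t)=y$. Thus $E=\mathbb R^n$, a contradiction.

Taking $R=d_0/2$ gives $c_n\le3/\sqrt n$. For a rule of finite range, the same bound holds even if the rule is defined only on finite sets. Indeed, its values on larger and larger finite parts of the lattice define a periodic $\rho$-smooth set, to which the argument applies.

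**(ii)** Let $D_t:=\{0,t\vec e_1\}$ for $t>0$, and suppose that $E_t:=E(D_t)$ depends continuously on $t$. Call $t$ *linked* if a path in $E_t$ joins the two objects.

Every $t<2d_0$ is linked, because $U$ is then connected. No $t>2(d_0+R)$ is linked, because the hyperplane bisecting the two objects then lies in $Q$.

Suppose that $|t-t'|<d_0$ and that $E_t$ and $E_{t'}$ are at Hausdorff distance less than $\rho$. If $t$ is linked, project the connecting path onto $E_{t'}$. Its ends stay fixed, since they lie within $d_0$ of $D_{t'}$. Then append the segment $[t\vec e_1,t'\vec e_1]\subset E_{t'}$. This shows that $t'$ is linked.

By symmetry in $t$ and $t'$, being linked is a locally constant property on $(0,\infty)$. This contradicts the two cases above. ∎

## References

[1] M. Hoy, A. S. Matveev, and A. V. Savkin, "Algorithms for collision-free navigation of mobile robots in complex cluttered environments: a survey," *Robotica*, vol. 33, 2015.

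[2] A. S. Matveev, H. Teimoori, and A. V. Savkin, "A method for guidance and control of an autonomous vehicle in problems of border patrolling and obstacle avoidance," *Automatica*, vol. 47, 2011.

[3] V. Chernov and A. Matveev, "Geometric facts underlying algorithms of robot navigation for tight circumnavigation of group objects through singular inter-object gaps," arXiv:2305.12913, 2023.

[4] M. L. Connolly, "Analytical molecular surface calculation," *J. Appl. Cryst.*, vol. 16, 1983.

[5] F. Chazal, D. Cohen-Steiner, A. Lieutier, and B. Thibert, "Shape smoothing using double offsets," in *Proc. ACM Symp. on Solid and Physical Modeling*, 2007.

[6] S. Ferry, "When ε-boundaries are manifolds," *Fund. Math.*, vol. 90, 1976.

[7] J. Cheeger and M. Gromov, "Chopping Riemannian manifolds," in *Differential Geometry*, Pitman Monogr. Surveys Pure Appl. Math., vol. 52, 1991.

[8] S. K. Donaldson, "Symplectic submanifolds and almost-complex geometry," *J. Differential Geom.*, vol. 44, 1996.

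[9] N. Linial, "Locality in distributed graph algorithms," *SIAM J. Comput.*, vol. 21, 1992.

[10] J. Schneider and R. Wattenhofer, "An optimal maximal independent set algorithm for bounded-independence graphs," *Distrib. Comput.*, vol. 22, 2010.

[11] P. Bernard, "Lasry–Lions regularization and a lemma of Ilmanen," *Rend. Semin. Mat. Univ. Padova*, vol. 124, 2010.

[12] H. Federer, "Curvature measures," *Trans. Amer. Math. Soc.*, vol. 93, 1959.

[13] M. Lewicka and Y. Peres, "Which domains have two-sided supporting unit spheres at every boundary point?" arXiv:1810.06747.

[14] J. Eichhorn, "The boundedness of connection coefficients and their derivatives," *Math. Nachr.*, vol. 152, 1991.

[15] Y. Yomdin, "The geometry of critical and near-critical values of differentiable mappings," *Math. Ann.*, vol. 264, 1983.

[16] J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel J. Math.*, vol. 55, 1986.

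[17] J. Cheeger, K. Fukaya, and M. Gromov, "Nilpotent structures and invariant metrics on collapsed manifolds," *J. Amer. Math. Soc.*, vol. 5, 1992.
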